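# SIEVE: Asymptotically Optimal Sampling for Random Distributed Constraint Optimization Problems of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for Distributed Constraint Optimization Problems (DCOP), such as DUCT, read only part of the cost tables. This paper determines how good a solution any algorithm can obtain from $T$ adaptive constraint checks when the table entries are independent and sub-Gaussian. The result covers every constraint hypergraph of bounded arity with $n$ variables and degree at most $\Delta$ in which any two variables share $o(\Delta)$ constraints, as $\Delta\to\infty$ and $\ln T/\ln(n\Delta)\to\infty$. Domain sizes are arbitrary, and each constraint may have its own cost distribution.

Up to an error of $o(n\sqrt{\Delta\ln T})$, the best expected improvement over a blind assignment equals the value of an explicit deterministic program. A simple algorithm, SIEVE, attains this value. For standard Gaussian costs on regular spectral expanders with domains of size at least $T$, the optimal improvement is asymptotic to $0.954\ldots\, n\sqrt{\Delta\ln T}$. Only checks are counted, and computation is unrestricted.

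## 1 Introduction

Distributed constraint reasoning (Yokoo et al. 1998) models agents whose choices interact through local cost tables. Complete methods such as ADOPT (Modi et al. 2005) and DPOP (Petcu and Faltings 2005) become impractical on large instances. This motivated the sampling algorithms DUCT (Ottens, Dimitrakakis, and Faltings 2012) and Distributed Gibbs (Nguyen, Yeoh, and Lau 2013).

The analysis of DUCT raises a basic question: without any smoothness, how much can a sampling algorithm gain from the constraint structure? Its lower bound randomly relabels the values of a single variable, after which nothing beats uniform sampling. With many variables the situation is different. One check is informative about exponentially many assignments, and an algorithm can maintain correlated partial solutions, recombine them and backtrack.

This paper answers the question to leading order for independent random tables on constraint structures of large degree. Under Assumption 1 below, every adaptive algorithm is matched by one of the following form. The variables are fixed block by block. Within a block, each agent filters its own domain against the variables already fixed, and the agents then search jointly over the surviving values. The constraint graph may be sparse and irregular, and no expansion or symmetry is assumed.

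The closest earlier work concerns finding a clique in a random graph by edge queries, the analogue of identical hard constraints on a complete graph. Conlon et al. (2019) and Feige et al. (2020) gave algorithms that follow a greedy phase with an exhaustive phase, and SIEVE generalizes these. Lower bounds appear in those papers and in Alweiss et al. (2021). Roy Choudhury and Rao (2026) settled the clique problem, with much smaller error terms than ours. For dense subgraphs, Csóka and Pongrácz (2024) give bounds that do not match known algorithms. We know of no earlier matching bounds for general constraint graphs, cost distributions or arities.

The proofs adapt several known tools:

- the second-moment covering argument (El Gamal and van der Meulen 1981);
- pinning variables to remove correlations (Montanari 2008; Brandão and Harrow 2013);
- the deletion method of Rödl and Ruciński (see Janson and Ruciński 2004);
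- the martingale weights of Conlon et al. (2019).

Charging constraints to variables that are still undecided is similar in spirit to branching overlap-gap arguments (Huang and Sellke 2022).

Section 2 defines the model and Section 3 describes SIEVE. Section 4 proves the matching bounds, Section 5 evaluates them on regular graphs, and Section 6 concludes.

## 2 Distributed Constraint Optimization

**Definition 1.** *A random DCOP consists of*

- *$n$ variables $v$, each owned by an agent and having a finite domain $D_v$;*
- *$m$ constraints $c$, each with a nonempty scope, which is also written $c$;*
- *a cost $f_c(x_c)$ for every **entry** $\omega=(c,x_c)$, where $x_c\in\prod_{v\in c}D_v$.*

*All costs are independent, and the costs of any one constraint are identically distributed.*

The objective is to minimize $f(x)=\sum_c f_c(x_c)$. The *saving* of an entry is $Y_\omega\triangleq\mathbb E f_c(x_c)-f_c(x_c)$, and $\mu_c$ denotes its law. Savings are taken to be sub-Gaussian:

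$$\mathbb E\,e^{uY_\omega}\le e^{u^2/2}\qquad\text{for all }u\in\mathbb R. \tag{1}$$

A *check* reveals one entry. An algorithm knows the scopes, domains and laws. It makes at most $T$ checks, adaptively and possibly at random, and outputs an assignment $X$. Its saving is $\sum_cY_{(c,X_c)}$. This model includes every distributed protocol whose agents make at most $T$ checks in total.

Let $\mathrm{OPT}(T)$ be the supremum of the expected saving over all algorithms. The expected regret $\mathbb E[f(X)-\min f]$ equals a constant of the problem minus the expected saving. Hence $\mathrm{OPT}(T)$ also determines the optimal expected regret.

## 3 Sampling by Sieving

### Notation and Concepts

Let $\Delta$ bound the number of constraints on any variable, so that $m\le n\Delta$. Put

$$L\triangleq\ln T,\qquad \ell_v\triangleq\min\{\ln|D_v|,L\},\qquad H\triangleq n\sqrt{\Delta L}.$$

The saving that $\kappa$ nats of selection can buy on constraint $c$ is

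$$\psi_c(\kappa)\triangleq\sup\{\mathbb E_\nu Y:\ \mathrm{KL}(\nu\|\mu_c)\le\kappa\}.$$

This function is concave and nondecreasing, with $\psi_c(0)=0$. The entropy inequality $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^\phi$ and (1) give $\psi_c(\kappa)\le\sqrt{2\kappa}$, with equality for standard Gaussian costs.

Given an ordered partition of the variables into *blocks*, the *front* $c^+$ of a constraint is its intersection with the last block that it meets. The constraint is *simple* if $|c^+|=1$, and *joint* otherwise.

**Definition 2 (Plan).** *A plan consists of an ordered partition and, for each constraint $c$, a rate $\kappa_c\ge0$ and an enforcing variable in $c^+$. Let $a_v$ and $b_v$ be the total rates of the joint and the simple constraints, respectively, that $v$ enforces. They must satisfy*

$$a_v+b_v\le\ell_v\quad\text{for every variable }v, \tag{2}$$

$$\sum_{v\in c^+}a_v\le L\quad\text{for every joint }c\text{ with }\kappa_c>0. \tag{3}$$

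*The value of the plan is $\sum_c\psi_c(\kappa_c)$, and $\Gamma(T)$ is the supremum of the values of all plans.*

Informally, $v$ tries $e^{a_v+b_v}$ values and keeps $e^{a_v}$ of them. Condition (3) says that a table can be read in full on the values kept.

Concavity has two consequences. First, multiplying all rates by $\alpha\le1$ retains at least a fraction $\alpha$ of the value. Second, by subadditivity and Cauchy–Schwarz,

$$\text{lowering $N$ rates by a total of $\delta$ loses at most }\sqrt{2N\delta}. \tag{4}$$

In particular, $\Gamma(T)\le\sqrt2H$.

### The SIEVE algorithm

Fix a plan and a small $\eta>0$, and put $W=(n\Delta)^4$. Call $v$ *small* if $\ell_v<\eta L$. For every other variable, let $F_v$ and $J_v$ be the simple and the joint constraints of positive rate that it enforces. An assignment *passes* a set $A$ of constraints if its saving on $A$ is at least

$$(1-2\eta)\sum_{c\in A}\psi_c(\kappa_c)-\eta\sqrt{\Delta L}.$$

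> **Algorithm 1: SIEVE.** For each block in order, given the values of the earlier blocks:
>
> 1. Each small variable forms a list holding its first value.
> 2. Each other variable $v$ tries values in order until it has a list of $N_v=\lceil We^{(1-\eta)a_v}\rceil$ values that pass $F_v$. It fails if $\lceil WN_ve^{(1-\eta)b_v}\rceil$ trials do not suffice.
> 3. Each constraint in a set $J_v$ is checked on the product of the lists of its front.
> 4. The block chooses an assignment from the lists that passes every $J_v$. It fails if there is none.
>
> After a failure, all unassigned variables take their first value.

Step 4 needs no further checks and can be carried out by any complete solver. With singleton blocks, SIEVE is a greedy algorithm.

### Normalization and Hard Constraints

Costs in $[0,1]$ satisfy (1) by Hoeffding's lemma. Now suppose that each entry is allowed with probability $p\le1/2$, and let $I$ indicate an allowed entry. The inequality of Kearns and Saul (1998) gives

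$$\ln\mathbb Ee^{u(I-p)}\le\frac{(1-2p)u^2}{4\ln((1-p)/p)}\le\frac{u^2}{4\ln(1/p)},$$

where the middle term is read as $u^2/8$ at $p=1/2$. Thus $Y=\sqrt{\ln(1/p)}\,(I-p)$ satisfies (1). The model therefore includes maximizing the number of satisfied hard constraints, however small $p$ is.

## 4 Theoretical Analysis

**Assumption 1** (with parameters $r$ and $C$). *Every scope has at most $r$ variables, any two variables share at most $\Delta/C$ constraints, $\Delta\ge C$, and $T\ge(n\Delta)^C$.*

For binary constraints on a simple graph, this only asks that the degree bound and the budget be large.

The error in both theorems is $\varepsilon H$. Singleton blocks with equal rates give $\Gamma(T)\ge\sum_c\psi_c(\min_v\ell_v/\Delta)$. So the error is small relative to $\Gamma(T)$ when, for example, $m=\Omega(n\Delta)$, $\min_v\ell_v=\Omega(L)$ and the costs are standard Gaussian.

In the proofs, $\eta$ is chosen small in terms of $r$ and $\varepsilon$, with $1/\eta$ an integer, and $C$ is then chosen large. A quantity is called *polynomial* if it is bounded by a polynomial in $n,\Delta,L$ that depends only on $r$ and $\eta$. Any such quantity is at most $T^{\eta^3}$ once $C$ is large.

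**Theorem 1.** *For all $r$ and $\varepsilon>0$ there are $\eta$ and $C$ such that, under Assumption 1, the following holds for every plan. SIEVE makes at most $T$ checks, and its expected saving is at least the value of the plan minus $\varepsilon H$.*

*Proof.* A variable that is not small makes at most $4W^2e^{(1-\eta)\ell_v}\le e^{\ell_v}$ trials, so its domain is large enough. By (2) and (3), the number of checks is at most $m(4W^2+(2W)^r)T^{1-\eta}\le T$.

Let $A$ be one of the sets $F_v,J_v$, with total rate $a\le L$. For $c\in A$, choose $\nu_c$ with divergence at most $(1-2\eta)\kappa_c$ and mean at least $(1-2\eta)\psi_c(\kappa_c)-1/\Delta$. Condition (1) implies $\mathbb E_{\mu_c}e^{Y^2/4}\le\sqrt2$, so the entropy inequality gives $\mathbb E_{\nu_c}Y^2\le4\kappa_c+2$.

Under $\bigotimes_c\nu_c$, the saving on $A$ thus has variance at most $4L+2\Delta$. By Chebyshev's inequality it passes with probability at least $1-\eta$. Let $P_A$ be the probability of passing under the true law. Data processing gives $(1-2\eta)a\ge(1-\eta)\ln(1/P_A)-\ln2$, whence

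$$P_A\ge\tfrac14e^{-(1-\eta)a}.$$

By Markov's inequality, a given variable fails in Step 2 with probability at most $4/W$.

Condition on the lists, and let $Z$ count the assignments that pass in Step 4. Different variables enforce different constraints, and two assignments that differ at $v$ use disjoint entries in $J_v$. Therefore

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\prod_v\Big(1+\frac1{N_vP_{J_v}}\Big)\le\prod_v\Big(1+\frac4W\Big),$$

where $v$ ranges over the variables of the block that are not small. By Chebyshev's inequality, the total failure probability over all blocks is $O(n/W)$.

Only the first $T$ values of each domain are used, and over their entries $\mathbb E\max_\omega Y_\omega^2=O(L)$. By Cauchy–Schwarz, failures change the expected saving by $O(\sqrt L)$. Constraints outside the sets $F_v,J_v$ are never checked and contribute zero in expectation. By (4), those enforced by small variables account for at most $\sqrt{2\eta}H$ of the plan's value. Summing the passing thresholds shows that the total loss is $O(\sqrt\eta)H$. □

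The main result is that no algorithm does better.

**Theorem 2.** *For all $r$ and $\varepsilon>0$ there is $C$ such that, under Assumption 1, every algorithm making at most $T$ checks has expected saving at most $\Gamma(T)+\varepsilon H$. Together with Theorem 1, this gives*

$$|\mathrm{OPT}(T)-\Gamma(T)|\le\varepsilon\, n\sqrt{\Delta\ln T}.$$

The proof occupies the rest of this section. An observer watches the algorithm and tries to predict its output. Variables that become predictable together form a block, and the observer's uncertainty just beforehand plays the role of $a_v$. We show that the algorithm's savings nearly obey the restrictions of a plan on these blocks.

### Revealing the Output

We may assume that the algorithm is deterministic and never repeats a check. We may also assume that it checks all $m$ entries of $X$. This replaces $T$ by $T+m$, which, by rescaling rates, changes $\Gamma$ and $H$ by factors of at most $1+\eta$. Relabelling values in order of first use lets us take $|D_v|=e^{\ell_v}\le T$. Idle steps make the run last exactly $T$ time units.

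Put $s=\eta L$. An event is *likely* if it fails with probability at most a polynomial times $e^{-s/2}$, which is at most $e^{-s/4}$. We intersect only polynomially many such events.

Let $V$ be a finite-valued random variable with conditional law $\pi$ given some information. Its *surprisal* is $h=-\ln\pi(V)$. If a set $\mathcal R$ of size at most $R$ and a sub-probability vector $q$ are determined by that information, then

$$\mathbb P(V\in\mathcal R,\ h>u)\le Re^{-u}, \tag{5}$$

$$\mathbb P(h>-\ln q(V)+u)\le e^{-u}. \tag{6}$$

The first bound is immediate. The second follows from $\mathbb E[q(V)/\pi(V)]\le1$.

Define *checkpoints* $0=t_0<t_1<\dots<t_K=T$, where $K=\lceil m/\lceil\Delta/\eta\rceil\rceil$. For $0<j<K$, let $t_j$ be the time of the $j\lceil\Delta/\eta\rceil$-th check of an entry of $X$. Note that $K-1\le\eta n$.

The observer's *history* initially contains only the checkpoints. Its clock is at $0$, and all variables are hidden. Let $h_i(A)$ be the surprisal of $X_A$ given the history before step $i$, and put $h_i(v\mid A)=h_i(A\cup\{v\})-h_i(A)$. We fix versions of these conditional laws for all conceivable histories.

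A nonempty set $A$ of hidden variables is a *clue* for a hidden variable $v\notin A$ if $A\cup\{v\}$ lies in some scope and

$$h_i(v\mid A)\le h_i(v)-s.$$

At step $i$, the first applicable move below is made and added to the history, with ties broken in a fixed order.

1. **Guess.** If a hidden $v$ has $h_i(v)\le4s$, reveal $X_v$.
2. **Pin.** If there is a nonempty hidden set $A$ such that at least $2\eta^{-2}|A|$ variables have a clue inside $A$, reveal $X_A$.
3. **Advance.** Move the clock to the next checkpoint, and reveal all checks and answers up to that time.

At time $T$ the output is determined, so the remaining variables are guessed and the process stops. It takes at most $2n+1$ steps. Let $B_j$, for $0\le j\le K$, be the set of variables revealed while the clock is at $t_j$. These sets are the blocks, and they define the fronts.

### Profiles

At any step, a value $x$ of a hidden variable $v$ with conditional probability $\pi$ has *level*

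$$\mathrm{lev}(v,x)\triangleq\min\{L,\ s\lceil\ln(1/\pi)/s\rceil\}.$$

At most $e^\theta$ values of $v$ have level at most $\theta$.

For $j\ge1$, consider the step at which the $j$-th advance is made, and drop the step index from $h$. Write $B=B_j$ and $Z=B_0\cup\dots\cup B_{j-1}$. For $v\in B$, let $\lambda_v=\mathrm{lev}(v,X_v)$. Since no guess was possible,

$$h(v)>4s\qquad\text{and}\qquad h(v)>\lambda_v-s. \tag{7}$$

Let $Q=\lceil(4/\eta^3)^r\rceil$. Call $v\in B$ *exceptional* if it has $Q$ disjoint clues inside $B$. Otherwise, let $C_v$ be the union of a maximal family of disjoint clues for $v$ inside $B$. Then $|C_v|\le rQ$, and $C_v$ meets every clue for $v$ inside $B$.

The *profile* $\sigma_j$ consists of $j$, $Z$, $B$ and a label for each $v\in B$. The label gives $\lambda_v$, together with either $C_v$ or the word "exceptional". The number of possible pairs of a variable and a label is polynomial, hence at most $e^{\eta s}/2$. So, for fixed $j$ and $Z$,

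$$\sum_{\sigma:\,B\ne\emptyset}q(\sigma)\le1,\qquad\text{where }q(\sigma)\triangleq e^{-\eta s|B|}. \tag{8}$$

The profile determines which constraints have their front in $B$. A joint constraint among them is called

- *marked* if its front contains an exceptional variable, or contains some $v$ together with a member of $C_v$;
- *oversized* if it is unmarked and $\sum_{v\in c^+}\lambda_v>L+2rs$;
- *active* otherwise.

An unmarked front contains no clue for any of its members. Put $\theta(c)=\max_{v\in c^+}\lambda_v$. The chain rule and (7) then give

$$h(c^+)>\theta(c)+2s\ \text{ if $c$ is active},\qquad h(c^+)>L+s\ \text{ if $c$ is oversized}. \tag{9}$$

For the first bound, use a variable of level $\theta(c)$ and any second variable of the front.

**Lemma 1.** *At most $2\eta n\Delta$ constraints are marked.*

*Proof.* Suppose that more than $\eta|B|$ variables of a block $B$ are exceptional. Form $A\subseteq B$ by including each variable independently with probability $\eta^3/4$. Each exceptional variable has a clue inside $A$ with probability at least $1-1/e$. The expected number of variables with a clue inside $A$ therefore exceeds $\eta|B|/2=2\eta^{-2}\,\mathbb E|A|$. So some nonempty $A$ permitted a pin, which contradicts the advance.

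Hence the block has at most $\eta|B|\Delta+|B|rQ\Delta/C\le2\eta|B|\Delta$ marked constraints. □

The *record* of a run lists the checkpoints, the moves with their variables, all profiles, and the values of the pinned variables. For a guessed variable it lists only the rank of its value, in order of decreasing conditional probability.

A fixed record can be *replayed* against any table. The record and the checks up to time $t_j$ determine a history through all steps made before the clock passes $t_j$, and thus determine values for $B_0\cup\dots\cup B_j$. For the true record, these are the true history and values.

**Lemma 2.** *There is a fixed set of at most $e^{7sn}$ records that is likely to contain the true record.*

*Proof.* By (6), it is likely that both of the following hold:

- $h_i(v)\le L+s/2$ for all $i$ and $v$;
- $h_{i'}(v)\le h_i(v\mid A)+s/2$ whenever $i<i'$, the set $A\cup\{v\}$ lies in a scope, and $A$ has been revealed before step $i'$.

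Say that a pin *helps* $v$ if it reveals a clue for $v$. At such a step $h_i(v)\ge s$, and at all later steps the surprisal of $v$ is at most $h_i(v)-s/2$. Each variable is therefore helped at most $2/\eta$ times. By the pinning rule, at most $\eta n$ variables are pinned.

Count the possible records with this property. There are at most $e^{sn}$ choices of checkpoints, $e^{sn}$ choices of pinned values and $e^{4sn}$ choices of ranks. The step, move type and label of each variable have polynomially many possibilities, which gives at most $e^{sn}$ further choices. □

### Discarding Constraints

Let $Y^\circ$ be an independent copy of the table. Let $Y^{(t)}$ agree with $Y$ on the entries checked by time $t$, and with $Y^\circ$ elsewhere. For fixed $t$, the table $Y^{(t)}$ has the same law as $Y$.

Write $y_c=Y_{(c,X_c)}$. For $c$ with front in $B_j$, where $j\ge1$, define

$$z_c=\begin{cases}y_c&\text{if $c$ is simple,}\\ Y^{(t_{j-1})}_{(c,X_c)}&\text{if $c$ is active.}\end{cases}$$

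Set $z_c=0$ for all other constraints.

**Lemma 3.** $\mathbb E\sum_cy_c\le\mathbb E\sum_cz_c+O(\sqrt\eta)H$.

*Proof.* The table $Y^\circ$ is centered and independent of the run. The difference of the two expectations is therefore the expected sum of $y_c$ over the following classes, where $B_j$ is the block containing $c^+$:

1. oversized constraints whose entry in $X$ is checked by time $t_{j-1}$;
2. marked constraints, and unmarked joint constraints whose entry is checked during $(t_{j-1},t_j]$;
3. constraints with $j=0$, and unmarked joint constraints whose entry is checked after $t_j$.

Apply (5), at every step and for every constraint, to the set of checked entries. By (9), class 1 is likely to be empty.

Consider any rule that decides whether to select a check before seeing its answer. By (1) and the exponential supermartingale, the probability that it selects at most $N$ checks with total saving above $\sqrt{2N\Lambda}$ is at most $e^{-\Lambda}$.

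Block $B_j$ contributes at most $\min\{\lceil\Delta/\eta\rceil,\,|B_j|^2\Delta/C\}\le\eta\Delta|B_j|$ unmarked constraints to class 2. By Lemma 1, the class has at most $3\eta n\Delta$ members. For a fixed record and a fixed value of $X$, it is selected by a rule of the above kind. A union bound with $\Lambda=2nL$ shows that its saving is likely to be at most $\sqrt{12\eta}H$.

For class 3 the record alone suffices, because the replay identifies the entry before it is checked. Taking $\Lambda=8sn$ shows that its saving is likely to be at most $4\sqrt\eta H$.

Since $\mathbb E\max_\omega Y_\omega^2=O(L)$, the failure event contributes at most $O(m\sqrt L\,e^{-s/8})\le1$. □

### Counting Candidates

The observer's lists depend on the table, so a plain first-moment bound does not apply to them. We use a weighted form of the deletion method.

**Lemma 4.** *Let $q(\sigma)>0$ be finitely many weights with sum at most 1. For each $\sigma$, let $P^\sigma$ be a fixed sub-probability distribution on sets of at most $m$ entries. Let $w^\sigma_\omega\ge0$ be random variables such that $\mathbb E\prod_{\omega\in A}w_\omega^{\sigma(\omega)}=1$ for every set $A$ and every choice of the $\sigma(\omega)$. Then for every integer $k\ge1$, with probability at least $1-e^{-k}$, there is a set $\mathcal R$ of at most $km$ entries such that*

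$$\sum_AP^\sigma(A)\prod_{\omega\in A\setminus\mathcal R}w^\sigma_\omega\le\frac e{q(\sigma)}\qquad\text{for all }\sigma.$$

*Proof.* The random variable

$$\sum_{\sigma_1,A_1,\dots,\sigma_k,A_k}\ \prod_{i=1}^k\Big[q(\sigma_i)P^{\sigma_i}(A_i)\prod_{\omega\in A_i\setminus(A_1\cup\dots\cup A_{i-1})}w_\omega^{\sigma_i}\Big]$$

has expectation at most 1. If no suitable $\mathcal R$ exists, then summing out the indices from the last to the first shows that it exceeds $e^k$. Markov's inequality finishes the proof. □

Fix a profile $\sigma$ of positive probability, and let $c$ be simple or active in $\sigma$. The variable $z_c$ is always one of at most $2T^r$ variables of law $\mu_c$. Its law given $\sigma_j=\sigma$ therefore has a density

$$g_c^\sigma\le2T^r/\mathbb P(\sigma_j=\sigma) \tag{10}$$

with respect to $\mu_c$. Let $\kappa_c^\sigma$ be the divergence of this law from $\mu_c$, so that

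$$\mathbb E[\ln g_c^\sigma(z_c)\mid\sigma]=\kappa^\sigma_c,\qquad\mathbb E[z_c\mid\sigma]\le\psi_c(\kappa_c^\sigma). \tag{11}$$

Let $\beta_v$ be the sum of $\kappa_c^\sigma$ over the simple constraints with front $\{v\}$. Let $J(S)$ be the set of active constraints with front inside $S$. The *excess* of the profile is

$$\mathrm{ex}(\sigma)\triangleq\max_{S_1,S_2}\Big[\sum_{v\in S_1}(\beta_v-\ell_v)-\sum_{v\in S_2}\lambda_v+\sum_{c\in J(S_1\cup S_2)}\kappa^\sigma_c\Big]\ \ge 0, \tag{12}$$

where $S_1$ and $S_2$ range over disjoint subsets of $B$.

**Lemma 5.** $\mathbb E\sum_{j\ge1}\mathrm{ex}(\sigma_j)\le13sn$.

*Proof.* For each $\sigma$, fix a maximizing pair in (12) and put $S=S_1\cup S_2$. Let $\xi_j$ be the bracket in (12) for $\sigma_j$, with every $\kappa_c^\sigma$ replaced by $\ln g_c^\sigma(z_c)$, including those inside $\beta_v$. By (11), $\mathbb E\xi_j=\mathbb E\,\mathrm{ex}(\sigma_j)$. Empty blocks have $\xi_j=0$ and are ignored below. We exhibit $e^{\xi_j}$ as one term of a weighted count, and then bound that count.

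*The weighted count.* Consider any step of the observer, with clock $t=t_{j-1}<T$ and revealed values $X_Z$. Consider all profiles $\sigma$ with this $j$ and $Z$ and with $B\neq\emptyset$. A *candidate* for $\sigma$ is an assignment $x$ to $S$ with $\mathrm{lev}(v,x_v)=\lambda_v$ for all $v\in S$. Together with $X_Z$, it selects an entry $\omega$ of each constraint with front inside $S$.

Sets of entries $\mathcal R_0,\mathcal R_s,\dots,\mathcal R_L$, common to all these profiles, are chosen below. For $t'\ge t$, define weights as follows.

- For $v\in S_1$, let $u_v(x_v,t')=e^{-\ell_v}\prod_c g_c^\sigma(Y_\omega)$. The product is over the simple $c$ with front $\{v\}$ whose entry is checked by time $t'$ and is not in $\mathcal R_0$.
- For $v\in S_2$, let $u_v(x_v,t')=e^{-\lambda_v}$.
- For $c\in J(S)$, let $w_c(x)=1$ if $\omega\in\mathcal R_{\theta(c)}$, and $w_c(x)=g_c^\sigma(Y^{(t)}_\omega)$ otherwise.

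Summing over candidates, put

$$N^\sigma(t')=\sum_x\ \prod_{v\in S}u_v(x_v,t')\prod_{c\in J(S)}w_c(x).$$

*The count starts small.* We choose the sets in increasing order of $\theta$. At stage $\theta$ we apply Lemma 4 with the weights (8) and $k_\theta=\lceil e^{\theta+s/2}\rceil$, so that $|\mathcal R_\theta|\le e^{\theta+s}$. We take the first suitable set in a fixed order, or the empty set if there is none. The sets are thus functions of the history and $Y^\circ$.

At stage $0$, fix $(t,j,Z,X_Z)$. Let $P^\sigma$ choose $x_v$ uniformly from $D_v$ for each $v\in S_1$, and return the entries of their simple constraints. An entry has weight $g_c^\sigma(Y_\omega)$ if it is checked by time $t$, and weight 1 otherwise. Products of these weights over distinct entries are martingales in $t$, so Lemma 4 applies. There are at most $e^{k_0/2}$ choices of $(t,j,Z,X_Z)$. It is therefore likely that, at every step and for every $\sigma$,

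$$\prod_{v\in S}U_v\le\frac e{q(\sigma)},\qquad\text{where }U_v\triangleq\sum_{x:\ \mathrm{lev}(v,x)=\lambda_v}u_v(x,t).$$

Here we used $U_v\le1$ for $v\in S_2$.

Put $\hat u_v=u_v(\cdot,t)/U_v$, where normalizing a zero measure gives zero. Define $G_0=1$ and, for $\theta\ge s$,

$$G_\theta=\sum_x\ \prod_{v\in S:\ \lambda_v\le\theta}\hat u_v(x_v)\prod_{c\in J(S):\ \theta(c)\le\theta}w_c(x),$$

where $x$ now assigns only the variables with $\lambda_v\le\theta$. At stage $\theta$, obtain $P^\sigma$ from this summand by omitting the factors with $\theta(c)=\theta$ and dividing by $G_{\theta-s}$. It returns the entries of the omitted constraints, with weights $g^\sigma_c(Y^{(t)}_\omega)$.

All the distributions $P^\sigma$ are determined by $Y^{(t)}$ and a *description*, which consists of:

- $t,j,Z,X_Z$ and the earlier sets $\mathcal R_0,\dots,\mathcal R_{\theta-s}$;
- the values of level at most $\theta$ of each hidden variable, with their levels;
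- which entries are checked, among those that agree with $X_Z$ and involve exactly one hidden variable, whose value has level at most $\theta$.

The length of a description is at most a polynomial times $e^\theta$, so there are at most $e^{k_\theta/2}$ descriptions.

Fix one of them. The entries returned at this stage involve at least two hidden variables and have top level exactly $\theta$. The distributions $P^\sigma$ depend only on other entries of $Y^{(t)}$. After conditioning on those other entries, Lemma 4 applies. By a union bound over descriptions, it is likely that $G_\theta\le G_{\theta-s}\,e/q(\sigma)$ for all steps, stages and profiles. Consequently,

$$N^\sigma(t)=G_L\prod_{v\in S}U_v\le\big(e/q(\sigma)\big)^{1+1/\eta}\le e^{4s|B|}. \tag{13}$$

*The output is counted.* Write $N_j$ for the count of $\sigma_j$ at the step of the $j$-th advance. Conditioning on $Y^\circ$ changes no surprisal. We may therefore apply (5) to every $\mathcal R_\theta$, at every step and for every constraint. By (7) and (9), it is likely that, for all $j$, no simple constraint of $B_j$ has its entry of $X$ in $\mathcal R_0$, and no active constraint $c$ has its entry in $\mathcal R_{\theta(c)}$. In that case the candidate $X_S$ shows that

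$$N_j(T)\ge e^{\xi_j}. \tag{14}$$

*The counts grow little.* Fix $Y^\circ$ and a record from Lemma 2, and define the $N_j$ by replaying that record. Each $N_j(t')$ is a nonnegative martingale for $t'\ge t_{j-1}$. Different blocks involve different constraints, so one check changes at most one of these martingales. Hence $\prod_jN_j(T)/N_j(t_{j-1})$ has expectation 1, with $0/0$ read as 1. By Markov's inequality and a union bound over records, the product for the true record is likely to be at most $e^{8sn}$.

Together with (13) and (14), this shows that $\sum_j\xi_j\le12sn$ outside an event $\mathcal E$ of probability $\delta\le e^{-s/4}$. By (10), we always have $\xi_j\le m\ln(2T^r/\mathbb P(\sigma_j))$, where $\mathbb P(\sigma_j)$ is the probability of the realized profile. Since $\sigma_j$ takes at most $e^{nL}$ values, Jensen's inequality gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\ln(1/\mathbb P(\sigma_j))\big]\le\delta\ln(e^{nL}/\delta).$$

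So $\mathcal E$ contributes at most 1 to $\mathbb E\sum_j\xi_j$. □

### Extracting a Plan

*Proof of Theorem 2.* Fix a run. Give each simple or active constraint of $B_j$, for $j\ge1$, the rate $\kappa_c^{\sigma_j}$, and give all other constraints rate zero. By Lemma 3 and (11), the algorithm's expected saving is at most

$$\mathbb E\sum_c\psi_c(\kappa_c)+O(\sqrt\eta)H.$$

We turn these rates into a plan in three steps.

First, in each block, lower the simple rates at $v$ by a total of $(\beta_v-\ell_v)^+$. Give $v$ the capacity $\mathrm{cap}_v=\min\{\lambda_v,(\ell_v-\beta_v)^+\}$. By the max-flow min-cut theorem, the active rates can be divided among the variables of their fronts, within these capacities, after being lowered by a total of

$$\max_{S\subseteq B}\Big[\sum_{c\in J(S)}\kappa_c-\sum_{v\in S}\mathrm{cap}_v\Big].$$

A maximizing $S$ may be assumed to contain all variables of capacity zero. Take $S_1=\{v\in S:\ell_v-\beta_v<\lambda_v\}$ and $S_2=S\setminus S_1$. The two reductions then add up to the bracket in (12), so they total at most $\mathrm{ex}(\sigma_j)$. By (4), Lemma 5 and Jensen's inequality, the expected loss of value is at most $\sqrt{26\eta}H$.

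Second, shift flow around cycles until its support is a forest in the bipartite graph of constraints and variables. At most $n$ constraints are then divided between several variables. Set their rates to zero. The total rate is now at most $nL$, so by (4) this loses at most $n\sqrt{2L}\le\eta H$. Each remaining constraint has one enforcing variable, condition (2) holds, and $a_v\le\lambda_v$.

Third, divide all rates by $1+2r\eta$. Active constraints are not oversized, so (3) now holds.

The result is a plan, whose value is at most $\Gamma(T)$. The expected saving is therefore at most $(1+2r\eta)\Gamma(T)+O(\sqrt\eta)H$. Since $\Gamma(T)\le\sqrt2H$, a small enough $\eta$ gives the theorem. □

## 5 Evaluation on Regular Graphs

### Setup

Consider binary constraints on simple $\Delta$-regular graphs, with all domains of size at least $T$, as $\Delta\to\infty$ and $L/\ln n\to\infty$. Theorem 2 gives $\mathrm{OPT}(T)=\Gamma(T)+o(H)$.

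Call the graphs *expanders* if all their nontrivial adjacency eigenvalues are $o(\Delta)$ in absolute value. Complete graphs and random regular graphs are examples. In an expander, every set $B$ of $bn$ vertices satisfies $\sum_v|\deg_B(v)-b\Delta|=o(n\Delta)$, where $\deg_B(v)$ counts the neighbors of $v$ in $B$.

We measure numbers of variables in units of $n$, numbers of constraints in units of $n\Delta$, rates in units of $nL$, and values in units of $H$.

Suppose that a block of size $b$ in an expander has $w$ joint constraints of positive rate, with total rate $y$. Each of them satisfies $(1-a_u/L)+(1-a_v/L)\ge1$ by (3). Summing over these constraints gives the second of the bounds

$$w\le b^2/2+o(1),\qquad w\le b(b-y)+o(1). \tag{15}$$

### Results

Define

$$\gamma\triangleq\sup_{0<u<1,\ 0\le a\le1/2}\frac{(1-u)\big(\sqrt{2u(1-a)}+\sqrt{(1-u)a}\big)}{1-u^{3/2}}.$$

Numerical evaluation gives $\gamma=0.954\ldots$, at $a=1/2$ and $u\approx0.29$.

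**Corollary 1.** *In this setup, with standard Gaussian costs,*

$$\gamma-o(1)\le\frac{\mathrm{OPT}(T)}{n\sqrt{\Delta\ln T}}\le1+o(1).$$

*On expanders the ratio tends to $\gamma$.*

*Proof.* The upper bound of 1 follows from (4), since $m=n\Delta/2$.

For the lower bound, assign variables to blocks at random so that the cumulative sizes are about $u^k,\dots,u,1$, and choose enforcers at random. Each variable divides $aL$ evenly over its joint constraints and $(1-a)L$ evenly over its simple ones. By the law of large numbers, a block of size $b$ preceded by $z$ variables has expected value

$$b\big(\sqrt{2z(1-a)}+\sqrt{ba}\big)+o(1). \tag{16}$$

Summing the geometric series, letting $k\to\infty$ and optimizing over $u$ and $a$ gives $\gamma$.

Now take any plan on an expander, and fix $\delta>0$. A block of size $b\ge\delta$ has $zb+o(1)$ simple constraints. By (2) and (4), its value is at most $\sqrt{2zb(b-y)}+\sqrt{2wy}+o(1)$. By (15), this is at most (16) with $a=\min\{y/b,1/2\}$. By homogeneity, it is then at most $\gamma((z+b)^{3/2}-z^{3/2})+o(1)$.

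Gather the remaining blocks into $O(1/\delta)$ groups of consecutive blocks, each group of size $b\le2\delta$. A group has $zb+b^2/2+o(1)$ constraints and total rate at most $b$. Up to $o(1)$, its value is at most

$$b\sqrt{2z+b}\le\tfrac{2\sqrt2}3\big((z+b)^{3/2}-z^{3/2}\big)+b\sqrt{2\delta}.$$

Taking $a=0$ and $u\to1$ shows that $\gamma\ge2\sqrt2/3$. The bounds therefore telescope to $\gamma+\sqrt{2\delta}+o(1)$. □

Singleton blocks in random order have value $\int_0^1\sqrt{2z}\,dz=2\sqrt2/3\approx0.943$. The same ratio arises for greedy submatrix search (Gamarnik and Li 2018). In the setting of Corollary 1, greedy search on expanders is thus suboptimal, but asymptotically no algorithm improves on its saving by more than 1.3%.

The constant $2/3$ known for cliques also extends to sparse expanders, even when a vanishing fraction of violations is allowed.

**Corollary 2.** *In this setup, on expanders, let each entry be allowed with probability $p\le1/2$, and let $L=(\tau+o(1))\Delta\ln(1/p)$ for a fixed $\tau>0$. The optimal expected fraction of satisfied constraints tends to 1 if $\tau\ge2/3$. It stays bounded away from 1 if $\tau<2/3$.*

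*Proof.* With the scaling of Section 3, an error of $o(H)$ corresponds to $o(m)$ constraints. A constraint reaches satisfaction probability $1-o(1)$ exactly when its rate is at least $(1-o(1))\ln(1/p)$. So we must decide whether a plan can give such rates to all but $o(m)$ constraints.

For $\tau\ge2/3$, make a random third of the variables singleton blocks. Let the others form one final block with random enforcers. Each variable divides $L/2$ evenly over its simple constraints and $L/2$ evenly over its joint ones. Almost all of these sets have at most $(1/3+o(1))\Delta$ members, so the rates suffice.

Conversely, suppose that such plans exist along a subsequence, and fix a small $\delta>0$. Take the shortest suffix of blocks whose size $u$ is at least $\delta$. It meets $u-u^2/2+o(1)$ constraints, so (2) gives $u\ge2(1-\tau)-o(1)$.

The first block of the suffix has size $b\ge u-\delta$. It has $w=b^2/2+o(1)$ and $y\ge w/\tau-o(1)$, so (15) gives $b\le\tau+o(1)$. Hence $2(1-\tau)-\delta\le\tau$, and letting $\delta\to0$ gives $\tau\ge2/3$. □

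## 6 Conclusions

For random DCOPs that satisfy Assumption 1, the best expected use of $T$ constraint checks is described by Definition 2, up to an error of $\varepsilon n\sqrt{\Delta\ln T}$. Two mechanisms suffice to reach this limit: filtering a domain against fixed variables, and recombining lists within a block. Confidence bounds, backtracking and correlated populations of partial solutions can improve only the error term.

The result concerns independent tables and counts only checks. We do not claim that optimal plans can be computed efficiently, and Step 4 of SIEVE may take exponential time. Small degrees are not covered, because pinning a few variables is then no longer negligible. Determining the optimum in that case remains open.
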